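# Separable Convex Resource Allocation with $L_1$-Distance Constraints on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** A bound on the $L_1$-distance from a given allocation models one round of re-allocation of a discrete resource. We study the problem in which an allocation with a separable convex cost is chosen at every vertex of a graph, and every edge bounds the $L_1$-distance between the allocations at its ends. We prove that each minor-closed class of graphs falls into one of three cases, determined by four explicit families of graphs. In the first case the problem is solvable in polynomial time. In the second case it lies, under polynomial-time reductions, between the bipartite and the general weighted exact matching problem. In the third case it is strongly NP-hard. In particular, periodic re-allocation, where the graph is a cycle, is polynomially equivalent to bipartite weighted exact matching.

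**Keywords:** Discrete optimization, resource allocation problem, separable convex function, graph minor, exact matching

## 1. Introduction

The simple resource allocation problem asks how $N$ identical units should be divided among $n$ activities with convex costs (see [11]). Minamikawa and Shioura [15] added the requirement that the solution lie within a prescribed $L_1$-distance of a given allocation $y$. Such a requirement occurs, for example, when docks are moved in a bike sharing system [6]. They showed that the feasible region is the set of integral bases of a polymatroid, so the problem remains solvable in polynomial time.

In that model $y$ is part of the data. When re-allocation is repeated, $y$ is itself the outcome of a decision, and several allocations must be chosen together. We ask which patterns of $L_1$-distance constraints among unknown allocations keep the problem tractable. For a simple graph $G=(V,A)$ and $E=\{1,\dots,n\}$, the problem is as follows.

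$$
\begin{array}{lll}
\text{(L1GRA)} & \text{Minimize} & \displaystyle\sum_{v\in V}\sum_{i\in E} f^v_i(x^v_i)\\
& \text{subject to} & \displaystyle\sum_{i\in E}x^v_i=N,\quad x^v\in\mathbb Z^n_+\qquad (v\in V),\\
& & \|x^u-x^v\|_1\le K_{uv}\qquad (uv\in A).
\end{array}
$$

Here $N$ is a positive integer and each $K_e$ is an integer with $0\le K_e\le 2N$. Each $f_i^v$ is convex, takes integer values at integers, satisfies $f^v_i(0)=0$ without loss of generality, and is accessible through an evaluation oracle. We write $d^v_i(\theta)=f^v_i(\theta+1)-f^v_i(\theta)$, and we let $\Gamma\ge1$ bound $|d^v_i(\theta)|$ for $0\le\theta<N$. Polynomial time means polynomial in $n$, $|V|$, $\log N$ and $\log\Gamma$. A reduction may call its target problem polynomially many times.

A path describes a finite planning horizon, a cycle describes a periodic plan, and a tree describes a plan that branches over scenarios. Setting $K_e=2N$ deletes the edge $e$, and setting $K_e=0$ contracts it. It is therefore natural to restrict $G$ to a minor-closed class.

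The problem of [15] is the case of a single edge with one end fixed, and Shioura [18] extended it to M-convex functions. A single edge with both ends free was solved by Lendl, Peis and Timmermans [14] for polymatroids with linear costs, and by Iwamasa and Takazawa [12] for M-convex functions. That generality cannot be kept on larger graphs, because a path on three vertices would encode the intersection of three matroids.

Three further cases of L1GRA follow from known methods. For a fixed graph it is a separable convex $n$-fold integer program, and is solvable in polynomial time [7]. On a path it is a convex cost flow problem in a time-expanded network. On a star it contains a version of the NP-hard closest string problem [5]. We are not aware of an earlier classification by the graph.

The purpose of this paper is to give such a classification for all minor-closed classes. Let $S_t$ be the star with $t$ leaves and $C_t$ the cycle on $t$ vertices. Let $Y_{a,b,c}$ be the *spider* formed by a center and three paths (*legs*) with $a$, $b$ and $c$ further vertices. For a minor-closed class $\mathcal G$ we prove the following (Theorem 4.3).

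- If $\mathcal G$ contains all $S_t$ or all $Y_{t,t,t}$, then L1GRA is strongly NP-hard.
- Otherwise, if $\mathcal G$ contains all $C_t$ or all $Y_{1,t,t}$, then bipartite weighted exact matching reduces to L1GRA, and L1GRA reduces to weighted exact matching in general graphs. When all components are trees or cycles, L1GRA is equivalent to the bipartite problem.
- In every remaining case, L1GRA is solvable in polynomial time.

The degrees of the polynomials depend on $\mathcal G$. As an illustration, a long horizon that ends in a scenario tree of bounded size is tractable. One extra leaf in the middle of the horizon makes the problem equivalent to bipartite weighted exact matching. One branching into two long scenarios makes it NP-hard.

## 2. Review of Proximity and Exact Matching

This section collects the tools for our algorithms. The first is due to Hochbaum and Shanthikumar.

**Theorem 2.1** ([9]). *Consider the minimization of a separable convex function over a nonempty set $\{z\in\mathbb Z^m\mid Bz=b,\ 0\le z\le u\}$, where $B,b,u$ are integral and all subdeterminants of $B$ are at most $\Delta$ in absolute value, with $\Delta\ge1$. Every optimal solution of the continuous relaxation is within $L_\infty$-distance $m\Delta$ of an optimal integral solution. Given an evaluation oracle, a vector within $L_\infty$-distance $1$ of an optimal solution of the relaxation can be computed in time polynomial in $\Delta$ and the input size.*

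In the *weighted exact matching problem* (WEM) we are given a graph with integer edge costs, a set of red edges, and an integer $r$. The task is to find a cheapest perfect matching with exactly $r$ red edges, or to report that none exists. The version without costs was posed by Papadimitriou and Yannakakis [17].

**Theorem 2.2** ([2, 16]). *WEM has a randomized algorithm whose running time is polynomial in the size of the graph and the largest absolute value of a cost.*

A preprint of Du [3] announces a deterministic polynomial-time algorithm for bipartite graphs without costs. For costs written in binary we know of neither a polynomial-time algorithm nor an NP-hardness proof, even in bipartite graphs (see [4]).

The next lemma combines standard constructions from [17, 19].

**Lemma 2.1.** *Fix $\ell$. Consider the minimization of an integral linear function $cz$ over $z\in\{0,1\}^m$, subject to main equations $Bz=b$ and at most $\ell$ side equations with coefficients in $\{0,1\}$. Suppose that each column of $B$ has exactly two nonzero entries, both in $\{1,-1\}$. This problem reduces in polynomial time to WEM with costs at most $\|c\|_\infty$ in absolute value. If the two entries have opposite signs in every column, the resulting graph is bipartite.*

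*Proof.* We may assume that the right-hand sides of the side equations are integers in $[0,m]$. Multiplying these equations by $1,m+1,(m+1)^2,\dots$ and adding them gives one equivalent equation $wz=\omega$ with polynomially bounded coefficients.

Write each term $-z_j$ of a main equation as $(1-z_j)-1$. The equation then says that exactly $b'$ of its *literals*, each of the form $z_j$ or $1-z_j$, are equal to one. We may assume $0\le b'\le m$, and we create $b'$ vertices for this equation. For each variable we proceed as follows.

- If its two literals are opposite, create one vertex joined to all vertices of both equations.
- If its two literals are equal, create two adjacent vertices. Join one to all vertices of the first equation, and the other to all vertices of the second.

Give a literal the value one when its vertex is matched into its equation. This maps the perfect matchings onto the 0–1 solutions of $Bz=b$. The graph is bipartite if only the first kind of variable occurs.

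Each $z_j$ is an affine function of the edges between its vertex and its first equation, with coefficients $\pm1$. Hence $c$ and $w$ become edge costs and edge weights, up to additive constants. All perfect matchings have the same size, so we may shift the weights to make every $w_e\ge1$. Replace each edge $e$ by a path with $2w_e-1$ edges, color the odd-numbered edges red, and put the cost of $e$ on the first edge. This preserves bipartiteness and turns the weight equation into a prescribed number of red edges. □

## 3. Structure and Algorithms of L1GRA

Connected components can be solved separately, so we assume that $G$ is connected until Theorem 3.1.

### 3.1. Graphs without large stars and spiders

A *chain decomposition* of $G$ is a nonempty family of disjoint nonempty vertex sets, called *clusters*, with two properties:

- every vertex outside the clusters has degree two;
- at most two edges join each cluster to the rest of $G$.

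Its *size* is the total number of vertices in the clusters. An edge is *inner* if both ends lie in the same cluster, and *outer* otherwise. A *terminal* is a cluster vertex incident with an outer edge.

The bound on the number of branch vertices in the next proof is a simple form of the results of Kleitman and West [13].

**Lemma 3.1.** *Let $t\ge3$, and suppose that neither $S_t$ nor $Y_{t,t,t}$ is a minor of $G$.*

(i) *A chain decomposition of size at most $2t^5$ can be found in polynomial time.*

(ii) *If $G$ is a tree or a cycle, we may also require that every cluster has at most one terminal.*

(iii) *If neither $C_t$ nor $Y_{1,t,t}$ is a minor of $G$, we may also require that every cluster is incident with at most one outer edge.*

*Proof.* If $G$ is a cycle, take the single cluster $V$ when $|V|<t$, and a single one-vertex cluster otherwise. All three claims then hold. We may thus assume that the set $D$ of vertices of degree other than two is nonempty.

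[Proof of (i)] No subtree of $G$ has $t$ or more leaves, since contracting its non-leaves would give an $S_t$ minor. Hence all degrees are below $t$, and fewer than $t$ vertices have degree at most one.

Choose a maximal set of vertices of degree at least three whose pairwise distances are at least three. The edges at these vertices form a forest. A spanning tree containing this forest has more leaves than there are chosen vertices, so fewer than $t$ vertices were chosen. Every vertex of degree at least three is within distance two of a chosen vertex, and a ball of radius two has at most $t^2$ vertices. Therefore $|D|\le (t-1)t^2+t-1\le t^3$.

Each component of $G-D$ is a path joined to $D$ by two edges, so there are at most $t^4/2$ components. Call a component *long* if it has at least $2t$ vertices. Let $W$ be the set of vertices in no long component. Then $|W|\le t^3+t^5\le2t^5$. Take the components of $G[W]$ as clusters.

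Distinct edges leaving a cluster $Q$ go to distinct ends of long components. The first $t$ vertices from these ends form disjoint paths. Three such edges would give a $Y_{t,t,t}$ minor after contraction of $Q$, so there are at most two.

[Proof of (ii)] Let $G$ be a tree, and let $Q$ have two distinct terminals. Delete from $G[Q]$ the edges of the path between them, and replace $Q$ by the resulting components. Each new cluster has two outer edges, and both are incident with its unique vertex on that path.

[Proof of (iii)] Suppose that a cluster $Q$ from (i) has two outer edges, with ends $a,b\in Q$, possibly equal. Let $P$ be a shortest path from $a$ to $b$ in $G[Q]$. If $P$ covered $Q$, all vertices of $Q$ would have degree two in $G$. This is impossible, because $Q$ meets $D$. Hence a vertex of $Q$ outside $P$ is adjacent to $P$. Contracting $P$ gives a $Y_{1,t,t}$ minor, a contradiction. □

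In the rest of this section a chain decomposition of size $s$ is given, and $s$ is regarded as a constant. Shrinking the clusters turns $G$ into a single vertex, a path or a cycle. We orient the outer edges consistently along it, and the inner edges arbitrarily.

### 3.2. Connection with a subset selection problem

We shall reduce L1GRA to the following problem on the same graph, where $J$ is a finite set of *items*.

$$
\begin{array}{lll}
\text{(SEL)} & \text{Minimize} & \displaystyle\sum_{v\in V}\sum_{j\in X_v}c^v_j\\
& \text{subject to} & X_v\subseteq J,\quad |X_v|=N_v\qquad(v\in V),\\
& & |X_u\mathbin\triangle X_v|\le K_{uv}\qquad(uv\in A).
\end{array}
$$

We first express the distance constraints linearly, allowing the total $N_v$ to depend on $v$. For an oriented edge $e=(u,v)$, put $k_e=\lfloor (K_e+N_u-N_v)/2\rfloor$. Introduce variables $p^e_i,q^e_i\ge0$ and $0\le h^e\le k_e$ with

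$$x^v_i-x^u_i+p^e_i-q^e_i=0\qquad(i\in E),\tag{3.1}$$

$$h^e-\sum_{i}p^e_i=0,\qquad \sum_i q^e_i-h^e=N_v-N_u.\tag{3.2}$$

These equations imply $\sum_i x^v_i-\sum_i x^u_i=N_v-N_u$ and

$$\|x^u-x^v\|_1\le 2h^e+N_v-N_u\le K_e.$$

Conversely, let $x^u,x^v$ be integral vectors with totals $N_u,N_v$ and distance at most $K_e$. Then the system is satisfied by taking $p^e$ and $q^e$ to be the positive and negative parts of $x^u-x^v$.

Thus L1GRA is the integer program given by (3.1) and (3.2) for all edges, with $N_v=N$, together with $\sum_i x_i^{v_0}=N$ for one vertex $v_0$. All variables may be bounded by $N$. Let $B$ be the coefficient matrix of these equations.

**Lemma 3.2.** *Every subdeterminant of $B$ is at most $(n+1)^{s^2}$ in absolute value.*

*Proof.* Delete the row for $v_0$ and the rows (3.2) of the inner edges. These are at most $s(s-1)+1\le s^2$ rows, each with at most $n+1$ nonzero entries, all equal to $\pm1$. By expansion along these rows, it suffices to prove that the remaining matrix is totally unimodular. The columns $p^e_i,q^e_i,h^e$ of inner edges now have at most one nonzero entry, so we delete them too. Call the result $B'$.

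A *group* is either a single column of $B'$, or a nonempty set of columns $x^v_i$ with a common $i$ and with all $v$ in one cluster. Consider a square matrix formed from some rows of $B'$, whose columns are the sums over pairwise disjoint groups. We prove by induction on its order that its determinant is $0$ or $\pm1$. This includes all square submatrices of $B'$.

Suppose that no row belongs to an inner edge. At most one outer edge enters, and at most one leaves, each cluster and each vertex outside the clusters. So all entries are in $\{0,\pm1\}$, and each column has at most one $1$ and at most one $-1$. Such a matrix is totally unimodular.

Otherwise, take a row of an inner edge. It has at most one $1$ and at most one $-1$. If it has both, the two columns are groups for the same cluster and the same $i$, and we add one column to the other. The row now has at most one nonzero entry. Either the determinant is zero, or expansion along the row leaves a smaller matrix of the same kind. □

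Total unimodularity up to a constant number of rows does not by itself give an algorithm, since such integer programs are NP-hard in general (see [1]). We use it only to remove the dependence on the magnitude of $N$.

**Lemma 3.3.** *L1GRA on $G$ reduces in polynomial time to a feasible instance of SEL on $G$ with $|c^v_j|\le\Gamma$.*

*Proof.* L1GRA is feasible, since all allocations may be chosen equal. Apply Theorem 2.1 and Lemma 3.2 to the piecewise-linear interpolations of the $f^v_i$ at the integers. We obtain a vector $\tilde x$ and a polynomially bounded integer $\rho$ such that $\|\tilde x-\hat x\|_\infty\le\rho$ for some optimal solution $\hat x$.

A *unit* is a pair $(i,\theta)$ with $i\in E$ and $\theta\in\{0,\dots,N-1\}$. Its cost at $v$ is $d^v_i(\theta)$. Let $J$ consist of the units with $|\theta-\tilde x^v_i|\le\rho$ for at least one $v$. Then $|J|\le n|V|(2\rho+1)$. Let $F_v$ be the set of units outside $J$ with $\theta<\tilde x^v_i$.

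Define SEL on $J$ with totals $N-|F_v|$ and distance bounds $K_{uv}-|F_u\mathbin\triangle F_v|$. These numbers are computable in polynomial time, because each $F_v$ is a union of polynomially many intervals. Let $\kappa$ be the sum over $v$ of the cost of $F_v$ at $v$.

A unit outside $J$ satisfies $\theta<\hat x^v_i$ exactly when it belongs to $F_v$. Hence the sets $\{(i,\theta)\in J\mid\theta<\hat x^v_i\}$ are feasible for SEL, and their cost plus $\kappa$ is the optimal value of L1GRA.

Conversely, let $(X_v)$ be feasible for SEL, and let $x^v_i$ count the units of activity $i$ in $X_v\cup F_v$. Then $\sum_i x^v_i=N$, and

$$\|x^u-x^v\|_1\le|X_u\mathbin\triangle X_v|+|F_u\mathbin\triangle F_v|\le K_{uv}.$$

Since $d^v_i$ is nondecreasing, $f^v_i(x^v_i)$ is at most the cost of the counted units. So the cost of $x$ is at most the cost of $(X_v)$ plus $\kappa$, and an optimal $(X_v)$ gives an optimal $x$. □

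### 3.3. Algorithms for L1GRA

The obstacle to a flow or matching formulation is that a variable at a branch vertex occurs in three or more equations (3.1). We remove this obstacle by guessing, for all items at once, how the behavior of an item inside a cluster depends on its behavior at the terminals.

Let $Q$ be a cluster with terminal set $T_Q$. A *pattern* is a subset $P\subseteq Q$, and its *state* is $P\cap T_Q$. We write $c_j(P)=\sum_{v\in P}c^v_j$. In a solution of SEL, item $j$ has the pattern $P_Q(j)=\{v\in Q\mid j\in X_v\}$. A *rule* is a map $\tau$ that assigns to each $\sigma\subseteq T_Q$ a pattern with state $\sigma$. A cluster has at most $2^{4s}$ rules.

A *guess* specifies, for each cluster $Q$:

- a partition of $J$ into possibly empty sets $J_{Q,\tau}$, indexed by the rules;
- nonnegative integers $\mu_Q(\tau,\sigma)$ with $\sum_\sigma\mu_Q(\tau,\sigma)=|J_{Q,\tau}|$.

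A solution *follows* the guess if, for all $Q,\tau,\sigma$, exactly $\mu_Q(\tau,\sigma)$ items of $J_{Q,\tau}$ have state $\sigma$, and all of them have pattern $\tau(\sigma)$. A guess thus fixes the number of items with each pattern. Consequently it fixes $|X_v|$ at all cluster vertices and $|X_u\mathbin\triangle X_v|$ on all inner edges. We call the guess *valid* if these values satisfy the constraints of SEL.

There are exponentially many guesses, but few are needed. The separation argument below adapts one used for optimal partition problems (see Hwang, Onn and Rothblum [10]).

**Lemma 3.4.** *For a feasible instance of SEL, one can compute in polynomial time a list of valid guesses such that some optimal solution follows one of them.*

*Proof.* Let $J=\{1,\dots,|J|\}$, and give the patterns of each cluster distinct numbers $\pi(P)$. Among the optimal solutions, take one minimizing

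$$\Phi=\sum_Q\sum_{j\in J} j\,\pi(P_Q(j)).$$

Let $P,P'$ be patterns of one cluster with the same state and with $\pi(P)>\pi(P')$. Put $\delta_j=c_j(P)-c_j(P')$, and order the items lexicographically by $(\delta_j,j)$. This order depends only on the input. We claim that every item with pattern $P$ precedes every item with pattern $P'$.

Suppose that $j$ has pattern $P$, that $j'$ has pattern $P'$, and that $j'$ precedes $j$. Exchange their patterns. The sets at the terminals and the number of items with each pattern are unchanged, so the solution remains feasible. Its cost changes by $\delta_{j'}-\delta_j\le0$. By optimality this change is zero, and hence $j'<j$. But then $\Phi$ changes by $(j'-j)(\pi(P)-\pi(P'))<0$, a contradiction. This proves the claim.

For each such pair $P,P'$, try all $|J|+1$ ways of cutting the order in two. Say that $P$ *beats* $P'$ for the items before the cut, and that $P'$ beats $P$ for the others. Given all the cuts, define the rule of item $j$ in $Q$ as follows. It sends $\sigma$ to the pattern of state $\sigma$ that beats all other patterns of that state for $j$. If there is no such pattern, it sends $\sigma$ to the pattern $\sigma$.

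By the claim, for some choice of cuts the actual pattern of every item beats all other patterns of its state. Finally, try all values of the numbers $\mu_Q(\tau,\sigma)$, and keep the valid guesses. We have enumerated a constant number of quantities, each with at most $|J|+1$ values. □

We can now state the algorithmic result, in which $G$ need not be connected.

**Theorem 3.1.** *Fix $t\ge3$, and consider L1GRA on graphs with neither $S_t$ nor $Y_{t,t,t}$ as a minor.*

(i) *The problem reduces in polynomial time to WEM with costs of absolute value $\mathrm O(\Gamma)$.*

(ii) *If every component is a tree or a cycle, it reduces in polynomial time to bipartite WEM.*

(iii) *If neither $C_t$ nor $Y_{1,t,t}$ is a minor, it is solvable in polynomial time.*

*Proof.* Consider one component. By Lemmas 3.1, 3.3 and 3.4, it suffices to find, for a given valid guess, a cheapest feasible solution of SEL that follows it, if there is one. If $V$ is a single cluster, the guess determines the solution. Otherwise every cluster has one or two terminals, and we build a 0–1 program as in Lemma 2.1.

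Use a variable $x^v_j$, indicating $j\in X_v$, whenever $v$ is a terminal or lies outside the clusters. For each outer edge take (3.1) and (3.2) as main equations, with $J$ in place of $E$ and with 0–1 variables $p^e_j,q^e_j$. Write $h^e$ as a sum of $\min(k_e,|J|)$ 0–1 variables; here $k_e\ge0$ because SEL is feasible.

For a cluster $Q$ with one terminal $a$, add

$$\sum_{j\in J_{Q,\tau}}x^a_j=\mu_Q(\tau,\{a\})\qquad\text{for each rule }\tau.\tag{3.3}$$

If $Q$ has two outer edges, these are side equations. If it has one, they are main equations, and we choose their sign so that $x^a_j$ has opposite signs in (3.1) and (3.3).

For a cluster $Q$ with two terminals $a,b$, introduce new 0–1 variables $g_j$ and $y_j^\sigma$ for $j\in J$ and $\emptyset\ne\sigma\subseteq\{a,b\}$. Add the main equations

$$y_j^{\{a\}}+y_j^{\{a,b\}}=x^a_j,\qquad y_j^{\{b\}}+y_j^{\{a,b\}}=x^b_j,\qquad y_j^{\{a\}}+y_j^{\{b\}}=g_j\qquad(j\in J),\tag{3.4}$$

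$$\sum_{j\in J}g_j=\sum_\tau\bigl(\mu_Q(\tau,\{a\})+\mu_Q(\tau,\{b\})\bigr),\tag{3.5}$$

and the side equations $\sum_{j\in J_{Q,\tau}}y^\sigma_j=\mu_Q(\tau,\sigma)$ for all $\tau$ and nonempty $\sigma$. By (3.4), any two of the three variables $y_j^\sigma$ sum to at most one. It follows that $y^\sigma_j=1$ exactly when item $j$ has state $\sigma$. Equation (3.5) is implied by the side equations, and serves only to give $g_j$ a second occurrence.

Extend a solution of this program into the clusters by the guessed rules. The result follows the guess, so it satisfies the constraints at cluster vertices and on inner edges. Equations (3.1) and (3.2) give the constraints on outer edges. They also give $|X_v|=N_v$ outside the clusters, since each such $v$ is joined to a terminal by a path of outer edges. Conversely, every feasible solution that follows the guess arises in this way.

The cost of an item in a cluster depends only on its state. It is therefore an affine function of $x^a_j$ or of the $y^\sigma_j$, with coefficients at most $2s\Gamma$ in absolute value.

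[Proof of (i)] Each variable occurs in exactly two main equations, with coefficients $\pm1$. The number of side equations is bounded by a constant. Hence Lemma 2.1 applies.

[Proof of (ii)] By Lemma 3.1 (ii), we may assume that no cluster has two terminals. Then every variable has opposite signs in its two main equations, and Lemma 2.1 gives a bipartite graph.

[Proof of (iii)] By Lemma 3.1 (iii), we may assume that every cluster has one outer edge. Then there are no side equations, and each column has one $1$ and one $-1$. The program is a minimum cost flow problem. □

## 4. Hardness and Classification of L1GRA

We show that each of the four families excluded in Theorem 3.1 is a real obstacle.

### 4.1. Reductions to L1GRA

In this subsection, an instance of SEL may also prescribe $j\in X_v$ or $j\notin X_v$ for some pairs $(j,v)$. Costs that are not specified are zero.

**Lemma 4.1.** *SEL with such prescriptions reduces in polynomial time to L1GRA on the same graph. Polynomially bounded costs yield polynomially bounded $N$ and $\Gamma$.*

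*Proof.* We may assume $0\le N_v\le|J|$ and $0\le K_e\le |J|$. Take the items and one extra activity $0$ as activities, and put $N=|J|+1$. Require $x^v_0=N-N_v$, and increase $K_{uv}$ by $|N_u-N_v|$.

This requirement, the prescriptions, and the conditions $x^v_j\le1$ confine each variable to an interval. Add to the linear cost of each variable $M$ times its distance from that interval, where $M=2|V|N\max|c^v_j|+1$. The resulting functions are convex, and subtracting constants makes them vanish at zero. The linear part of the objective has absolute value less than $M/2$. So an optimal solution respects all the intervals whenever SEL is feasible, and it then solves SEL. □

Our main gadget makes one leg of a spider detect the transversals of a partition. Let $v_0$ be the center, with $N_{v_0}=t$, and let $v_1,\dots,v_t$ be a leg. Given $\beta:J\to\{1,\dots,t\}$, we *equip the leg with $\beta$* by putting $K_e=1$ on its $t$ edges and requiring

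$$N_{v_\alpha}=t-\alpha,\qquad X_{v_\alpha}\subseteq\{j\in J\mid\beta(j)>\alpha\}\qquad(\alpha=1,\dots,t).$$

**Lemma 4.2.** *If a $t$-element set $X=X_{v_0}$ extends feasibly along the leg, then $\sum_{j\in X}\beta(j)\ge t(t+1)/2$. It extends and attains equality if and only if $\beta$ maps $X$ bijectively onto $\{1,\dots,t\}$.*

*Proof.* In a feasible extension, $X_{v_\alpha}$ arises from $X_{v_{\alpha-1}}$ by deleting one item $j_\alpha$, and $\beta(j_\alpha)\ge\alpha$. Summing over $\alpha$ gives the inequality, and equality forces $\beta(j_\alpha)=\alpha$ for all $\alpha$. Conversely, if $\beta$ is bijective on $X$, delete the items in increasing order of $\beta$. □

**Theorem 4.1.** *L1GRA is strongly NP-hard on the stars $S_t$, and also on the spiders $Y_{t,t,t}$.*

*Proof.* For stars we reduce from the problem of deciding whether a graph $H$ has a vertex cover of size $r$. The items are the vertices of $H$, and the center selects a set $X$ of $r$ items. For each edge $\{j,j'\}$ of $H$, fix one leaf to $\{j,j'\}$ and give its edge the bound $r$. Since $|X\mathbin\triangle\{j,j'\}|=r+2-2|X\cap\{j,j'\}|$, the feasible sets $X$ are exactly the vertex covers of size $r$.

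For spiders we reduce from three-dimensional matching. Let $J\subseteq\{1,\dots,t\}^3$ be the set of triples. Equip the three legs with the coordinate maps $\beta_1,\beta_2,\beta_3$, and give item $j$ the cost $\beta_1(j)+\beta_2(j)+\beta_3(j)$ at the center. By Lemma 4.2, a solution of cost at most $3t(t+1)/2$ exists if and only if $J$ contains a perfect three-dimensional matching.

Lemma 4.1 completes both reductions. □

For cycles, the next proof passes through cycle covers with a prescribed number of turns. Earlier links of this kind are those between exact matching and the exact cycle sum problem [17], and between exact matching and cyclical shift scheduling [8].

**Theorem 4.2.** *Bipartite WEM reduces in polynomial time to L1GRA on* (i) *the spiders $Y_{1,t,t}$, and on* (ii) *the cycles.*

*Proof.* Let $H$ be a bipartite graph with $t\ge2$ vertices on each side, red edge set $R$, and edge costs $\gamma_e$. Put $\bar\gamma=\max|\gamma_e|$. We may assume $0\le r\le\min(t,|R|)$.

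[Proof of (i)] The items are the edges of $H$. Number each side by $1,\dots,t$, and equip the two long legs with the maps $\beta_1,\beta_2$ that give the two ends of an edge. Fix the vertex of the short leg to $R$, and give its edge the bound $t+|R|-2r$. For the set $X$ at the center, this bound is equivalent to $|X\cap R|\ge r$.

With $M=2t\bar\gamma+1$, give $X$ the cost

$$\sum_{j\in X}\gamma_j+M\Bigl(\sum_{j\in X}\bigl(\beta_1(j)+\beta_2(j)\bigr)+|X\cap R|\Bigr).$$

By Lemma 4.2, the integer in parentheses is at least $t(t+1)+r$ for every feasible $X$. The feasible sets attaining this value are exactly the perfect matchings with $r$ red edges. By the choice of $M$, an optimal $X$ is a cheapest such matching whenever one exists.

[Proof of (ii)] We first build a digraph on linearly ordered nodes. The left vertices of $H$ come first. They are followed by two nodes $a_e<a'_e$ for each red edge $e$, and then by the right vertices. Number the nodes $1,\dots,L$ in this order. The arcs are:

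- $(u,v)$ for each non-red edge with left end $u$ and right end $v$;
- $(u,a_e)$, $(a_e,a'_e)$, $(a'_e,v)$ and $(a'_e,a_e)$ for each red edge $e$ with left end $u$ and right end $v$;
- $t$ arcs forming a bijection from the right vertices to the left vertices.

Put the cost of each edge on its arc out of $u$, and give all other arcs cost zero.

A *cycle cover* is a set of arcs with exactly one arc entering and one arc leaving each node. Every cycle cover contains the last $t$ arcs and all arcs $(a_e,a'_e)$. For each red edge, it contains either $(a'_e,a_e)$ or both $(u,a_e)$ and $(a'_e,v)$. Thus cycle covers correspond to perfect matchings of $H$ of the same cost. Call an arc $(\alpha,\alpha')$ *backward* if $\alpha'<\alpha$. A matching has $r$ red edges exactly when its cycle cover has $t+|R|-r$ backward arcs.

Now take the cycle $v_1,\dots,v_L$, with indices modulo $L$, and let the arcs be the items. The arc $j=(\alpha,\alpha')$ may be selected only on the cyclic interval

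$$I_j=\{v_\alpha,v_{\alpha+1},\dots,v_{\alpha'-1}\}.$$

This interval is nonempty and proper, and it contains $v_L$ exactly when $j$ is backward. Put $N_v=t+|R|-r$ and $K_e=2$ throughout. Item $j$ pays its arc cost when selected at the first vertex of $I_j$. It also earns a *reward*, of cost $-M$, when selected at the first vertex of $I_j$, and another when selected at the last. Here $M=2L\bar\gamma+1$.

In a feasible solution, at most one item enters and at most one leaves between $v_{\alpha-1}$ and $v_\alpha$. An arc with tail $\alpha$ that earns its first reward enters at this step. An arc with head $\alpha$ that earns its second reward leaves at this step. Hence at most $2L$ rewards are earned, and at most $L$ arc costs are paid.

Suppose that $2L$ rewards are earned. Then at each step $\alpha$, one arc with tail $\alpha$ enters, one arc with head $\alpha$ leaves, and nothing else changes. So every arc is selected on all of its interval or nowhere, and the selected arcs form a cycle cover. Its backward arcs form the set $X_{v_L}$, so there are $t+|R|-r$ of them.

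Conversely, let $F$ be a cycle cover with this number of backward arcs, and put $X_v=\{j\in F\mid v\in I_j\}$. One item enters and one leaves at each step, so all these sets have the size of $X_{v_L}$. This solution is feasible and earns $2L$ rewards.

By the choice of $M$, an optimal solution gives a cheapest perfect matching with $r$ red edges whenever one exists. Lemma 4.1 completes both reductions. □

### 4.2. Classification of minor-closed classes

Combining the algorithms with the reductions gives the main result.

**Theorem 4.3.** *Let $\mathcal G$ be a minor-closed class of graphs. Exactly one of the following three cases applies.*

(i) *For some $t\ge3$, the class $\mathcal G$ contains none of $S_t$, $C_t$ and $Y_{1,t,t}$. Then L1GRA on $\mathcal G$ is solvable in polynomial time.*

(ii) *For some $t\ge 3$, the class $\mathcal G$ contains neither $S_t$ nor $Y_{t,t,t}$, but it contains all cycles or all spiders $Y_{1,t',t'}$. Then bipartite WEM reduces to L1GRA on $\mathcal G$, which in turn reduces to WEM, both in polynomial time. The problem has a randomized algorithm with running time polynomial in $n$, $|V|$, $\log N$ and $\Gamma$. If every component of every graph in $\mathcal G$ is a tree or a cycle, the problem is polynomially equivalent to bipartite WEM.*

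(iii) *The class $\mathcal G$ contains all stars or all spiders $Y_{t,t,t}$. Then L1GRA on $\mathcal G$ is strongly NP-hard.*

*Proof.* Each of the four families is a chain in the minor order. So $\mathcal G$ contains either the whole family or none of its sufficiently large members. Since $Y_{1,t,t}$ is a minor of $Y_{t,t,t}$, the three cases are exhaustive and mutually exclusive.

Claim (i) follows from Theorem 3.1 (iii). Claim (ii) follows from Theorem 4.2, Theorem 3.1 (i) and (ii), and Theorem 2.2. Claim (iii) is Theorem 4.1. □

**Remark 4.1.** Unlike the result of [15], case (i) is not explained by integrality of the natural relaxation. To form this relaxation, interpolate the $f^v_i$ linearly between integers, round each $K_e$ down to an even number, and drop integrality. It has the same optimal value as L1GRA for all data if and only if $G$ is a disjoint union of paths.

Indeed, orient a path away from an end $v_0$. The equations of Section 3.2 then define a flow problem with integral data and breakpoints, which has an integral optimum.

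Any other graph has $S_3$ or $C_3$ as a minor. Since the bounds $K_e=2N$ and $K_e=0$ simulate deletion and contraction, it suffices to give an example on each of these two graphs. In both, $K_e=2$ on all edges, and bounds on variables are imposed by the penalties of Lemma 4.1. We write $\chi_i$ for a unit vector.

- On $S_3$, take $n=4$ and $N=2$. Fix the leaves to $\chi_1+\chi_2$, $\chi_2+\chi_3$ and $\chi_1+\chi_3$, and minimize $x_1+x_2+x_3$ at the center. The integral optimum is $2$, whereas $(\frac12,\frac12,\frac12,\frac12)$ has cost $\frac32$.
- On $C_3$, take $N=3$ and activities $a_v,b_v$ for $v\in V$. Use bounds to force $x^v=\sum_u\chi_{b_u}+\lambda_v(\chi_{a_v}-\chi_{b_v})$ with $0\le\lambda_v\le1$, and minimize $-\sum_v\lambda_v$. The distance constraints read $\lambda_u+\lambda_v\le1$. The integral optimum is $-1$, and the relaxed optimum is $-\frac32$. □

**Remark 4.2.** We have not shown that all classes in case (ii) give equivalent problems. The only non-bipartite step in our reduction is (3.4). It is used, for example, for a long path with a short cycle inserted in the middle. Whether this case also reduces to bipartite WEM remains open.
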